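# A Hamming Bound for List-Decodable Deletion Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $q$-ary code of length $n$ is $t$-list decodable from $k$ deletions if no word of length $n-k$ is a subsequence of more than $t$ codewords. We ask whether such codes obey the Hamming bound $tq^n/V$ for $k$ substitutions, where $V$ is the volume of a Hamming ball of radius $k$. For fixed $q$ and $\varepsilon>0$, we prove that they do up to a factor $1+e^{-\Omega(n)}$, for every $t$ and every $k\le(1-\varepsilon)(1-1/q)n$. Precision of this order was known for a single deletion over the binary alphabet. It follows that in this range, when $\log V\ll t\le V$, the optimal size is $(1+o(1))tq^n/V$, the same as for substitutions. We also prove an LYM-type inequality for the distinct subsequences of any word, which gives the explicit upper bound $tq^n/\big((q-1)^k\binom{n-1}{k}\big)$ for all $q$, $t$ and $k<n$.

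## 1 Introduction

Let $\Sigma$ be an alphabet of size $q\ge2$. In the adversarial deletion model, $k$ letters are removed from a word $x\in\Sigma^n$, and the receiver sees the remaining letters in order, without their positions. A code $\mathcal C\subseteq\Sigma^n$ is a *$t$-list decodable $k$-deletion code* if every received word is consistent with at most $t$ codewords. We write $D_q(n,k,t)$ for the largest size of such a code.

If the adversary substitutes up to $k$ letters instead, double counting gives the Hamming bound $|\mathcal C|\le tq^n/V$, where
$$V=V_q(n,k)=\sum_{i=0}^k\binom ni(q-1)^i .$$
This argument breaks down for deletions, because the number of subsequences of a word depends heavily on the word. For fixed $k$ one can discard the words with few runs, as Levenshtein did [Lev66]. Lin [Lin26] recently matched the resulting bound, showing that $D_2(n,k,t)=\Theta_k(2^nt/n^k)$ for $\Omega(k\log n)\le t\le n^k$. His lower bound rests on the fact that every received word has exactly $V$ supersequences of length $n$. This suggests a sharper question: *do list-decodable deletion codes obey the Hamming bound itself, with no hidden constant, even when $k$ grows with $n$?*

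The standard tool for upper bounds is a linear program introduced by Kulkarni and Kiyavash [KK13].

**Definition 1.1.** Let $\mathrm{Sub}_k(x)$ be the set of distinct subsequences of $x$ of length $|x|-k$. A *fractional cover* is a function $w:\Sigma^{n-k}\to[0,\infty)$ with $\sum_{y\in \mathrm{Sub}_k(x)}w(y)\ge1$ for all $x\in\Sigma^n$. Let $\nu_q^*(n,k)$ be the least total weight of a fractional cover.

Summing the constraint over a code gives $D_q(n,k,t)\le t\,\nu_q^*(n,k)$. For $q=2$ and $k=1$, the cover of [KK13] was improved in [FVY15, CK16]. Chee, Vu and Vu [CVV27] then proved that $\nu_2^*(n,1)$ exceeds $2^n/(n+1)$ by an exponentially small fraction.

For $k=\delta n$, the published bounds are much further apart. With large lists, random binary codes have rate $1-H_2(\delta)$, where $H_q$ is the $q$-ary entropy function. Haeupler, Shahrasbi and Sudan [HSS18] proved the upper bound $1-2\delta$. Con, Doron and Ribeiro [CDR26] improved it, obtaining in particular $1-H_2(\delta)+o(\delta)$ as $\delta\to0$. For $t=1$, Yasunaga [Yas24] proved the rate bound $(1-H_q(\delta))/(1-\delta)$.

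**Our results.** We answer the question affirmatively, up to an exponentially small relative error. This extends the precision of [CVV27] from one deletion to linearly many, and to every fixed alphabet.

**Theorem 1.2.** *For every $q\ge2$ and $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $1\le k\le(1-\varepsilon)(1-1/q)n$,*
$$\frac{q^n}{V}\le\nu_q^*(n,k)\le(1+e^{-cn})\frac{q^n}{V}.$$
*In particular, $D_q(n,k,t)\le(1+e^{-cn})\,tq^n/V$ for every $t\ge1$.*

Neither the threshold $1-1/q$ nor the exponential form of the error in $\nu_q^*$ can be improved (Remark 2.3). Combining the theorem with random coding determines the optimal size.

**Corollary 1.3.** *Under the hypotheses of Theorem 1.2, for all $1\le t\le V$,*
$$1-3\sqrt{\frac{\ln V}{t}}\;\le\;\frac{D_q(n,k,t)}{tq^n/V}\;\le\;1+e^{-cn}.$$
*Hence $D_q(n,k,t)=(1+o(1))\,tq^n/V$ whenever $t\le V$ and $t/\log V\to\infty$.*

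Taking logarithms gives the rate $1-H_q(\delta)$, but the corollary determines the size itself. We do not claim tightness for small lists. Indeed, for $t=1$ and fixed $k>q$, Cullina and Kiyavash [CK14] obtain a better constant by also using insertions.

The proof needs an inequality that holds for every word, however atypical. Let $r(y)$ be the number of runs of $y$.

**Theorem 1.4.** *For every $x\in\Sigma^n$ and $0\le k<n$,*
$$\sum_{y\in \mathrm{Sub}_k(x)}\binom{r(y)+k-1}{k}^{-1}\ge1 .$$
*Consequently, for every $t\ge1$,*
$$D_q(n,k,t)\le\frac{t\,q^n}{(q-1)^k\binom{n-1}{k}} .$$

For $k=1$ these are the weights of [KK13]. The bound is already useful at short lengths. For $q=2$, $n=40$, $k=9$ and $t=1$ it gives $5188$, while the best of the four bounds tabulated in [Yas24] is $203859$.

To prove Theorem 1.2, we start with weights that depend only on the number of runs and cover each typical word approximately once. We correct them by a Neumann series with linearly many terms, and use Theorem 1.4 to cover the atypical words cheaply. As in [CVV27], we treat functions on words as noncommutative series, and our cover is an integral over a deletion parameter. Their argument inverts the single-deletion operator through its exponential, whereas ours constructs an approximate inverse for $k$ deletions. Truncating a formal inverse at linear order to obtain an exponentially small error is an idea from the calculus of analytic symbols [BK67].

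## 2 Preliminaries

We write $y\preceq x$ if $y$ is a subsequence of $x$. The empty word has no runs. For a function $w$ on words, put
$$\mathsf Bw(x)=\sum_{y\in \mathrm{Sub}_k(x)}w(y).$$

**Fact 2.1** ([CS75]). *Every $y\in\Sigma^{n-k}$ has exactly $V$ supersequences in $\Sigma^n$.*

Thus, for $x$ uniform in $\Sigma^n$,
$$\sum_{y\in\Sigma^{n-k}}w(y)=\frac{q^n}{V}\,\mathbb E_x\,\mathsf Bw(x).\tag{1}$$
This proves the lower bound in Theorem 1.2.

**Fact 2.2** ([McD89]). *Let $X$ be a function of $n$ independent random variables, such that changing one variable changes $X$ by at most $d$. Then, for $u\ge0$,*
$$\mathbb Ee^{u(X-\mathbb EX)}\le e^{u^2d^2n/8}\qquad\text{and}\qquad\Pr[|X-\mathbb EX|\ge u]\le2e^{-2u^2/(d^2n)}.$$

**Remark 2.3.** The $q$ constant words correct any $k<n$ deletions, while $q^n/V\to1$ if $k\ge(1+\varepsilon)(1-1/q)n$. So the threshold in Theorem 1.2 is sharp.

To see that an error term is needed, suppose that $k+1$ does not divide $n+1$. Let $f(0^i1^{n-i})$ be $1$ if $i\equiv0$ and $-1$ if $i\equiv k\pmod{k+1}$, and let $f$ vanish elsewhere. Then $\sum_xf(x)=1$, and $f$ sums to zero over the supersequences of each $y\in\Sigma^{n-k}$. Every fractional cover therefore satisfies
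$$V\sum_yw(y)=\sum_x(1+f(x))\,\mathsf Bw(x)\ge q^n+1.$$
So the relative error is at least $q^{-n}$.

## 3 Proofs of Theorem 1.2 and Theorem 1.4

Both proofs use the following experiment. Given a word $x$ and $p\in[0,1]$, *mark* each position independently with probability $p$. Call a marked position *lost* if the first unmarked position to its right carries a different letter or does not exist. Define:

- $K$, the number of lost positions;
- $Y$, the word formed by the positions that are not lost;
- $Z$, the word formed by the unmarked positions.

We write $\Pr_p$ and $\mathbb E_p$ for this experiment. The *$p$-thinning* of a word deletes, independently with probability $p$, each letter that is not last in its run.

**Lemma 3.1.** *For every $y\preceq x$, we have $\Pr_p[Y=y]=p^{|x|-|y|}(1-p)^{r(y)}$. Given $Y=y$, the word $Z$ is a $p$-thinning of $y$. In particular, $r(Z)=r(Y)$.*

*Proof.* We claim that $Y=y$ exactly when all positions outside the leftmost embedding of $y$ are marked, and the last letter of each run of this copy of $y$ is unmarked. The lemma follows from this claim.

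Suppose that $Y=y$. To the right of any position, the first non-lost letter equals the first unmarked letter. So each lost letter differs from the next non-lost letter, if there is one, and the non-lost positions form the leftmost embedding of $y$. A marked non-lost letter equals the next non-lost letter, so it does not end a run of $y$.

Conversely, suppose that the marks are as described. The first unmarked position at or after an embedded position lies in the same run of $y$, so embedded positions are not lost. Every other position is marked, and either differs from the next embedded letter or has none to its right. So it is lost. $\square$

The next inequality has the form of McMullen's inequality for $h$-vectors [McM70]. We give a direct proof.

**Lemma 3.2.** *For any word $x$ and $j\ge1$, the function $H_j(p)=\Pr_p[r(Z)\ge j]/(1-p)^j$ is a polynomial. Its coefficients $h_{k,j}=[p^k]H_j$ satisfy*
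$$k\,h_{k,j}\le(k+j-1)\,h_{k-1,j}.$$

*Proof.* Write $\theta=1-p$, and let $\#$ be a new symbol. For $a\in\Sigma\cup\{\#\}$ and $j\ge0$, define
$$H^x_{a,j}=\theta^{-j}\Pr\nolimits_p[r(aZ)\ge j+1].$$
Then $H_j=H^x_{\#,j}$ and $H^x_{a,0}=1$. For $j\ge1$, $H^x_{a,j}$ vanishes when $x$ is empty, and conditioning on the first mark gives
$$H^{ax}_{a,j}=H^x_{a,j},\qquad H^{cx}_{a,j}=pH^x_{a,j}+H^x_{c,j-1}\quad(c\ne a).$$
So all these functions are polynomials.

We first show that $I^x_{a,b,j}=H^x_{b,j-1}-\theta H^x_{a,j}$ has nonnegative coefficients for all $a,b$ and $j\ge1$. For $j=1$ it equals $p^{|\{i:x_i\ne a\}|}$. For $j\ge2$ it vanishes when $x$ is empty, and the recurrence gives
$$I^{cx}_{a,b,j}=\begin{cases}I^x_{a,b,j}&c=a=b,\\ I^x_{a,b,j}+I^x_{b,a,j-1}&c=a\ne b,\\ p\,I^x_{a,b,j}&c=b\ne a,\\ p\,I^x_{a,b,j}+I^x_{c,c,j-1}&c\notin\{a,b\}.\end{cases}$$
The claim follows by induction on $|x|$.

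Now put $R^x_{a,j}=jH^x_{a,j}-\theta\,\partial_pH^x_{a,j}$. This vanishes if $j=0$ or $x$ is empty. For $j\ge1$,
$$R^{ax}_{a,j}=R^x_{a,j},\qquad R^{cx}_{a,j}=pR^x_{a,j}+R^x_{c,j-1}+I^x_{a,c,j}\quad(c\ne a).$$
So $R^x_{a,j}$ also has nonnegative coefficients. The coefficient of $p^{k-1}$ in $R^x_{\#,j}$ is $(k+j-1)h_{k-1,j}-kh_{k,j}$. $\square$

*Proof of Theorem 1.4.* Let $N_{k,j}$ count the words in $\mathrm{Sub}_k(x)$ with $j$ runs. By Lemma 3.1,
$$\sum_kN_{k,j}p^k=(1-p)^{-j}\Pr\nolimits_p[r(Z)=j]=H_j-(1-p)H_{j+1}.$$
Lemma 3.2 then gives
$$N_{k,j}=h_{k,j}-h_{k,j+1}+h_{k-1,j+1}\ge h_{k,j}-\frac{j}{k+j}\,h_{k,j+1}.$$
With $u_j=h_{k,j}/\binom{k+j-1}{k}$, this says that $N_{k,j}/\binom{k+j-1}{k}\ge u_j-u_{j+1}$. We have $u_1=1$ because $H_1=1+p+\dots+p^{n-1}$, and $u_j=0$ for $j>n$. Summing over $j\ge1$ proves the first assertion.

There are $q(q-1)^s\binom{n-k-1}{s}$ words of length $n-k$ with $s+1$ runs. So our fractional cover has total weight
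$$q\sum_{s\ge0}(q-1)^s\frac{\binom{n-k-1}{s}}{\binom{s+k}{k}}=\frac{q}{\binom{n-1}{k}}\sum_{s\ge0}(q-1)^s\binom{n-1}{s+k}\le\frac{q^n}{(q-1)^k\binom{n-1}{k}}.\qquad\square$$

We record one consequence. Since $\int_0^1p^k(1-p)^j\,dp=\frac{j}{(k+j)(k+j+1)}\binom{k+j-1}{k}^{-1}$, every $x\in\Sigma^n$ and $k<n$ satisfy
$$\int_0^1\Pr\nolimits_p[K=k]\,dp\ge\frac1{n(n+1)}.\tag{2}$$

**Operators on words.** We now turn to Theorem 1.2. For $f:\Sigma^*\to\mathbb C$, define
$$U_pf(x)=\sum_{y\preceq x}p^{|x|-|y|}f(y),\qquad\Delta_pf(x)=\mathbb E_pf(Z),\qquad\Gamma_pf(y)=(1-p)^{r(y)}\,\mathbb Ef(y').$$
Here the sum is over distinct subsequences, and $y'$ is a $p$-thinning of $y$. All matrix entries are polynomials in $p$, so we allow $p$ to be complex. The operators are triangular with respect to length. The operator $U_p$ has diagonal entries $1$, and the other two are invertible for $p\ne1$. For $p\in[0,1]$, Lemma 3.1 gives
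$$U_{p\zeta}\Gamma_pf(x)=\mathbb E_p[\zeta^Kf(Z)],\qquad p^k\,\mathsf B\Gamma_pf(x)=\mathbb E_p[\mathbf 1_{K=k}f(Z)].\tag{3}$$

In particular, $U_p\Gamma_p=\Delta_p$. Deleting in two rounds shows that $\Delta_b\Delta_s=\Delta_p$ and $\Gamma_b\Gamma_s=\Gamma_p$ when $p=b+(1-b)s$. These are polynomial identities, so they hold for complex parameters. Hence $U_p=\Delta_bU_s\Gamma_b^{-1}$, and
$$\Delta_b^{-1}\,U_{p'}U_p^{-1}\,\Delta_b=U_{s'}U_s^{-1},\qquad\text{where }s=\frac{p-b}{1-b},\quad s'=\frac{p'-b}{1-b}.\tag{4}$$

Identify $f$ with the noncommutative series $\sum_xf(x)x$, and write $1$ for the empty word. Put $S=\sum_{a\in\Sigma}a$. The all-ones function is then $G=(1-S)^{-1}$, and $\Delta_pG=G$.

Call an operator *multiplicative* if it has the form $f\mapsto\Psi(f)E$. Here $\Psi$ substitutes a series without constant term for each letter, and $E$ is a series with constant term $1$. Products of multiplicative operators are multiplicative. Our three operators are multiplicative, with the following data. The first row comes from leftmost embeddings.

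| Operator | $\Psi(a)$ | $E$ |
|---|---|---|
| $U_p$ | $(1-p(S-a))^{-1}a$ | $(1-pS)^{-1}$ |
| $\Delta_p$ | $(1-p)(1-pS)^{-1}a$ | $(1-pS)^{-1}$ |
| $\Gamma_p$ | $(1-p)(1-pa)^{-1}a$ | $1$ |

We use the submultiplicative norms $\|f\|_R=\sum_x|f(x)|R^{|x|}$. If $\|\Psi(a)\|_R\le R'$ for all letters $a$, then $\|\Psi(f)\|_R\le\|f\|_{R'}$.

Finally, let $\kappa_d(z)=|\{i:z_i=z_{i+d}\}|$. Since $U_s^{-1}G=\Gamma_sG$, differentiating (3) at $\zeta=1$ gives
$$\beta_z(s):=\partial_{s'}\big(U_{s'}U_s^{-1}G\big)(z)\Big|_{s'=s}=\frac{\mathbb E_sK}{s}=|z|-(1-s)\sum_{d\ge1}s^{d-1}\kappa_d(z).\tag{5}$$
The expectation refers to the experiment on $z$ with $0<s<1$. The resulting polynomial identity holds for all complex $s$.

**Lemma 3.3.** *There is $s_*=s_*(q)\in(0,1/2)$ with the following property. Let $s_i,\sigma_i$, for $1\le i\le j$, be complex numbers with $|s_i|\le s_*$ and $\tau:=\sum_i|\sigma_i|\le s_*$, and put*
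$$g=(U_{s_1+\sigma_1}U_{s_1}^{-1})\cdots(U_{s_j+\sigma_j}U_{s_j}^{-1})\,G.$$
*Then $g=(1-S-\phi)^{-1}E$, where $\phi$ and $E-1$ have no constant term and $\|\phi\|_2+\|E-1\|_2=O(\tau)$. Moreover, for every word $z$,*
$$g(z)=\exp\Big(\sum_i\sigma_i\beta_z(s_i)+O(\tau^2|z|)\Big).$$
*The implied constants depend only on $q$.*

*Proof.* The operator $U_{s'}U_s^{-1}=U_{s'}\Gamma_s\Delta_{-s/(1-s)}$ is multiplicative. By the table, its data $\Psi(a)$ and $E$ are bounded in $\|\cdot\|_3$ when $s,s'$ lie in a small disc about $0$. They are analytic in $s'$, and equal $a$ and $1$ at $s'=s$. By the Schwarz lemma, the data of the $i$th factor satisfy
$$\|\Psi_i(a)-a\|_3\le C|\sigma_i|,\qquad\|E_i-1\|_3\le C|\sigma_i|.$$
Thus $\|\Psi_if\|_R\le\|f\|_{R+C|\sigma_i|}$ for $R\le3$. If $Cs_*\le1$, it follows that $\|\Psi_1\cdots\Psi_{i-1}f\|_2\le\|f\|_3$ for each $i$. The stated form of $g$ holds with
$$\phi=\sum_i\Psi_1\cdots\Psi_{i-1}\big(\Psi_i(S)-S\big),$$
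and with $E$ the product of the series $\Psi_1\cdots\Psi_{i-1}(E_i)$ in decreasing order of $i$. This proves the norm bound. Decrease $s_*$ so that $\|\phi\|_2+\|E-1\|_2\le1$.

Let $g_i$ be the value of $g$ on the suffix of $z$ of length $i$, so that $g_0=1$. We show by induction that $|g_i/g_{i-1}-1|\le1/2$. The earlier cases give $|g_{i-d}|\le2^{d-1}|g_{i-1}|$ for $1\le d\le i$. The equation $g=E+(S+\phi)g$ then gives
$$|g_i-g_{i-1}|\le\tfrac12\big(\|\phi\|_2+\|E-1\|_2\big)|g_{i-1}|\le\tfrac12|g_{i-1}|.$$
Summing the principal logarithms of these ratios defines $\log g(z)$, with modulus at most $|z|$.

Now replace every $\sigma_i$ by $u\sigma_i$. Then $\log g(z)$ is analytic in $u$ and bounded by $|z|$ for $|u|\le s_*/\tau$. At $u=0$ it vanishes and has derivative $\sum_i\sigma_i\beta_z(s_i)$, by (5). The Schwarz lemma bounds the remainder at $u=1$ by $2|z|(\tau/s_*)^2$. $\square$

**Typical words.** Fix $q$ and $\varepsilon$, and set
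$$\lambda=(1-1/q)n,\qquad p_0=k/\lambda\le1-\varepsilon,\qquad\rho=\varepsilon s_*/10,\qquad J=\{p\ge0:|p-p_0|\le\rho\}.$$
From now on, $C$ and all unsubscripted implied constants depend only on $q$ and $\varepsilon$. We choose $\eta>0$ small in terms of $q$ and $\varepsilon$, then smaller constants $\tau_0\ge\tau_1>0$, and finally take $n$ large. None of these choices depends on $k$.

For $b\in[0,1]$ and $|z|\le n$, define
$$\operatorname{dev}_b(z)=\big||z|-(1-b)n\big|+\sum_{d\ge1}2^{-d}\big|\kappa_d(z)-(1-b)n/q\big|\le2n.$$
Inserting, deleting or changing one letter changes $\kappa_d$ by at most $d+1$, and so changes $\operatorname{dev}_b$ by at most $4$. By (5),
$$|\beta_z(s)-(1-b)\lambda|\le3\operatorname{dev}_b(z)\qquad\text{for }|s|\le1/2.\tag{6}$$

Call $x\in\Sigma^n$ *typical* if $\mathbb E_b\operatorname{dev}_b(Z)\le2\eta n$ for some $b\in J$. Since $r(x)\ge r(Z)=|Z|-\kappa_1(Z)$, a typical word has at least $(1-b)\lambda-4\eta n\ge\varepsilon n/8$ runs.

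Put
$$T(\sigma,p)=e^{-\lambda\sigma}\,U_{p+\sigma}U_p^{-1}.$$
A *$\tau$-tilt* is a function $T(\sigma_1,p_1)\cdots T(\sigma_j,p_j)G$, where $j\ge0$ and the complex parameters satisfy $|p_i-p_0|\le2\rho$ and $\sum_i|\sigma_i|\le\tau$.

**Lemma 3.4.** *There is $C_1=C_1(q,\varepsilon)>0$ such that every $\tau$-tilt $f$ with $\tau\le2\eta\le\rho$ satisfies the following, for all $b\in J$ and $|z|\le n$.*

- *(a) $|\Delta_b^{-1}f(z)|\le e^{C_1\tau n}$.*
- *(b) $|\Delta_b^{-1}f(z)|\le e^{C_1\tau\eta n}$ if $\operatorname{dev}_b(z)\le\eta n$.*
- *(c) $|f(x)|\le e^{C_1\tau\eta n}$ if $x$ is typical.*

*Proof.* By (4),
$$\Delta_b^{-1}f=e^{-\lambda\sum_i\sigma_i}\,g,\tag{7}$$
where $g$ is as in Lemma 3.3 with parameters $(p_i-b)/(1-b)$ and $\sigma_i/(1-b)$. These are admissible because $1-b\ge\varepsilon/2$. Lemma 3.3 and (6) give
$$|\Delta_b^{-1}f(z)|\le\exp\big(C\tau\operatorname{dev}_b(z)+C\tau^2n\big),$$
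which proves (a) and (b). For (c), take the $b$ for which $x$ is typical and write $f(x)=\mathbb E_b[\Delta_b^{-1}f(Z)]$. By Fact 2.2, this has modulus at most $\exp(O(\tau\eta n+\tau^2n))$. $\square$

We will extract the coefficient of $\zeta^k$ in (3) by Fourier inversion. The next lemma handles the frequencies away from $\zeta=1$.

**Lemma 3.5.** *For every $\xi>0$ there are $\tau,c>0$, depending only on $q,\varepsilon,\xi$, such that the following holds for large $n$. If $f$ is a $\tau$-tilt, $x$ is typical, $p\in J$, $|\zeta|=1$ and $p|\zeta-1|\ge\xi$, then*
$$|U_{p\zeta}U_p^{-1}f(x)|\le e^{-cn}.$$

*Proof.* Let $\chi=U_{p\zeta}\Gamma_pG$, so that $\chi(u)=\mathbb E_p\zeta^K$ for the experiment on a word $u$. There are at least $(r(u)-2)/3$ disjoint triples of positions $(i-1,i,i+1)$ with $u_i\ne u_{i+1}$. If both ends of such a triple are unmarked, then its middle position is lost exactly when it is marked, and this mark affects no other position. Conditioning on all marks except these middle ones gives
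$$|\chi(u)|\le\Big(1-(1-p)^2\big(1-|1-p+p\zeta|\big)\Big)^{\max(0,\,r(u)-2)/3}.$$
Also $|1-p+p\zeta|^2=1-p(1-p)|\zeta-1|^2\le1-\varepsilon\xi^2/2$. Hence $|\chi(u)|\le e^{-\gamma(r(u)-2)}$ for all sufficiently small $\gamma=\gamma(\varepsilon,\xi)>0$. Choose $\gamma$ so that also $\sum_{\ell\ge1}(1-p)p^{\ell-1}e^{\gamma\ell}\le2$ whenever $0\le p\le1-\varepsilon/2$.

The norm
$$\|F\|_*=\sum_{\ell\ge0}e^{-\gamma\varepsilon\ell/16}\max_{|u|=\ell}e^{\gamma r(u)}|F(u)|$$
is submultiplicative, since $r(uv)\le r(u)+r(v)$. Write the multiplicative operator $U_{p\zeta}\Gamma_p$ as $F\mapsto\Theta(F)(1-p\zeta S)^{-1}$. The coefficients of $\Theta(a)$ are bounded in modulus by their values at $\zeta=1$, where the operator is $\Delta_p$. So $|\Theta(a)(u)|\le(1-p)p^{|u|-1}$ and $\|\Theta(a)\|_*\le2$. It follows that $\|\Theta(F)\|_*\le\|F\|_2$ for every $F$. The series $(1-p\zeta S)^{-1}$ and $\Theta(G)=\chi\cdot(1-p\zeta S)$ both have norm $O_\xi(1)$.

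Use (7) with $b=p$. By Lemma 3.3, $g=\sum_{j\ge0}(G\phi)^jGE$ with $\|\phi\|_2=O(\tau)$ and $\|E\|_2\le2$. If $\tau$ is small in terms of $\xi$, summing the geometric series gives $\|U_{p\zeta}\Gamma_pg\|_*=O_\xi(1)$. Since $U_p^{-1}=\Gamma_p\Delta_p^{-1}$ and $r(x)\ge\varepsilon n/8$, we obtain
$$|U_{p\zeta}U_p^{-1}f(x)|=O_\xi\big(e^{\tau n-\gamma\varepsilon n/16}\big).$$
This is exponentially small if $\tau\le\gamma\varepsilon/32$. $\square$

**An approximate inverse of $\mathsf B$.** Let $L=\lfloor\eta^2n\rfloor$. Take a smooth function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$, vanishes outside $[-1,1]$, and satisfies $|\psi^{(j)}|\le(CL)^j$ for $j\le L$. The standard construction [Hör83, §1.4] convolves the indicator of $[-3/4,3/4]$ with $L$ copies of a smooth bump of radius $1/(4L)$. Put $\omega(p)=\psi((p-p_0)/\rho)$ and
$$Pf=\lambda\int_0^\infty\omega(p)\,p^k\,U_p^{-1}f\,dp .$$

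Let $\mu(p)=\lambda e^{-\lambda p}(\lambda p)^k/k!$, the density of the $(k+1)$st point of a Poisson process of rate $\lambda$. By Poisson tail bounds, its mass outside $J'=\{p\ge0:|p-p_0|\le\rho/2\}$ is at most $e^{-c_0n}$, where $c_0=c_0(q,\varepsilon)>0$. Expand $T(\sigma,p)=\sum_{\ell\ge0}\sigma^\ell T_\ell(p)$, and define the real operators
$$A_\ell=(-\lambda)^{-\ell}\int_{J'}\mu(p)\,\partial_p^\ell\big(p^\ell T_\ell(p)\big)\,dp\qquad(1\le\ell\le L).$$

**Lemma 3.6.** *For sufficiently small $\eta$, there are $\tau_0\in(0,\eta]$ and $c>0$ such that, for large $n$, every $\tau_0$-tilt $f$ and every typical $x$ satisfy*
$$\Big|\mathsf BPf(x)-f(x)-\sum_{\ell=1}^LA_\ell f(x)\Big|\le e^{-cn}.$$

*Proof.* Write $F(\sigma,p)=T(\sigma,p)f(x)=\sum_\ell\sigma^\ell F_\ell(p)$, and put $M=e^{C_1\tau_0\eta n}$. By Lemma 3.4(c), $|F(\sigma,p)|\le Me^{C_1\eta n|\sigma|}$ for $|\sigma|\le\eta$ and $|p-p_0|\le2\rho$. For such $p$, Cauchy's estimate on the circle $|\sigma|=\ell/(\eta n)$ gives
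$$|F_\ell(p)|\le M\,(C\eta n)^\ell/\ell!\qquad(0\le\ell\le L).\tag{8}$$
Put $\eta'=\eta e^{-C_1-1}$. Cauchy's estimate on the circle $|\sigma|=\eta$ gives
$$\sum_{\ell>L}|\sigma^\ell F_\ell(p)|\le2Me^{-\eta^2n}\qquad(|\sigma|\le\eta').\tag{9}$$

Now let $\zeta$ be uniform on the unit circle, and put $\sigma=p(\zeta-1)$. The coefficient of $\zeta^k$ in $U_{p\zeta}$ is $p^k\mathsf B$, so
$$\mathsf BPf(x)=\lambda\,\mathbb E_\zeta\,\zeta^{-k}\int_0^\infty\omega(p)\,e^{\lambda\sigma}F(\sigma,p)\,dp .$$
For $p\in J$ we have $\operatorname{Re}\sigma\le-|\sigma|^2/2$. We transform this integral in four steps.

*Step 1: localize and truncate.* Replace $\omega$ by
$$\omega_\zeta(p)=\omega(p)\,\psi\big(p|\zeta-1|/\eta'\big).$$
The two differ only where $|\sigma|\ge\eta'/2$. There $e^{\lambda\sigma}F=U_{p\zeta}U_p^{-1}f(x)$ is exponentially small by Lemma 3.5, provided $\tau_0$ is small. On the support of $\omega_\zeta$ we have $|\sigma|\le\eta'$. By (9), we may therefore drop the terms of $F$ with $\ell>L$, at a cost of at most $2\lambda Me^{-\eta^2n}$.

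*Step 2: integrate by parts.* For fixed $\zeta$ we have $(\zeta-1)^\ell e^{\lambda\sigma}=\lambda^{-\ell}\partial_p^\ell e^{\lambda\sigma}$. Hence
$$\int_0^\infty\omega_\zeta\,e^{\lambda\sigma}\sigma^\ell F_\ell\,dp=(-\lambda)^{-\ell}\int_0^\infty e^{\lambda\sigma}\,\partial_p^\ell\big(\omega_\zeta\,p^\ell F_\ell\big)\,dp .$$
The factor $p^\ell$ kills the boundary terms at $0$. We claim that, for $p\in J$,
$$\sum_{\ell=0}^L\lambda^{-\ell}\big|\partial_p^\ell(\omega_\zeta\,p^\ell F_\ell)\big|\le\sum_{\ell=0}^LM\frac{(C\eta L)^\ell}{\ell!}\le Me^{C\eta^3n},\tag{10}$$
and that the same holds with $\omega$ in place of $\omega_\zeta$. To see this, apply Leibniz's rule with the following bounds on the $j$th derivatives of the four factors:

- for $\omega$, the bound $(CL)^j$;
- for $\psi(p|\zeta-1|/\eta')$, the bound $(CL/p)^j$, since $|\zeta-1|/\eta'\le1/p$ on its support;
- for $p^\ell$, the bound $L^jp^{\ell-j}$;
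- for $F_\ell$, the bound $(L/\rho)^jM(C\eta n)^\ell/\ell!$, by (8) and Cauchy's estimate.

The orders of differentiation add up to $\ell$, so the total power of $p$ is nonnegative. Since $p\le1$ and $\lambda\ge n/2$, this proves (10).

*Step 3: remove the second cutoff.* Replace $\omega_\zeta$ by $\omega$ again. The integrands differ only where $|\sigma|\ge\eta'/2$. By (10), the cost is at most
$$2\lambda M\exp\big(C\eta^3n-\lambda\eta'^2/8\big).$$

*Step 4: average over $\zeta$.* Since $\lambda\,\mathbb E_\zeta[\zeta^{-k}e^{\lambda p(\zeta-1)}]=\mu(p)$, we are left with
$$\sum_{\ell=0}^L(-\lambda)^{-\ell}\int_0^\infty\mu(p)\,\partial_p^\ell\big(\omega\,p^\ell F_\ell\big)\,dp .$$
Restricting to $J'$, where $\omega=1$, costs at most $M\exp(C\eta^3n-c_0n)$. The terms with $\ell\ge1$ become $A_\ell f(x)$. The term with $\ell=0$ becomes $f(x)+O(Me^{-c_0n})$.

The ratio $\eta'/\eta$ does not depend on $\eta$. So for small $\eta$, each error containing $M$ is $M$ times an exponentially small quantity whose rate does not depend on $\tau_0$. Taking $\tau_0$ small absorbs the factor $M$. $\square$

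We now invert the operator $\mathrm{Id}+\sum_\ell A_\ell$ approximately, while keeping control of signs.

**Lemma 3.7.** *Let $\eta$ be sufficiently small, and fix $\tau_1\in(0,\tau_0]$. There is $c>0$ such that, for large $n$, some real function $v$ has the following properties.*

- *(a) $|\mathsf BPv(x)-1|\le e^{-cn}$ for every typical $x$.*
- *(b) $\Delta_p^{-1}v(z)\ge0$ if $p\in J$, $|z|\le n$ and $\operatorname{dev}_p(z)\le\eta n$.*
- *(c) $|\Delta_p^{-1}v(z)|\le Q:=2e^{C_1\tau_1n}$ for all $p\in J$ and $|z|\le n$.*

*Proof.* In the definition of $A_\ell$, express $T_\ell$ by Cauchy's formula on $|\sigma|=\ell/(\eta n)$, and express $\partial_p^\ell$ by Cauchy's formula on a circle of radius $\rho$. This writes $A_\ell$ as an integral of operators $T(\sigma,p)$ with $|\sigma|=\ell/(\eta n)$ and $|p-p_0|\le2\rho$. Since $|p|\le1$ there, the integrating measure has total variation at most
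$$\lambda^{-\ell}\,\ell!\,\rho^{-\ell}\,(\eta n/\ell)^\ell\le(2\eta/\rho)^\ell .$$

Let $L_1=\lfloor\tau_1\eta n\rfloor\le L$, and define
$$v_0=G,\qquad v_m=-\sum_{\ell=1}^mA_\ell v_{m-\ell}\quad(1\le m\le L_1),\qquad v=\sum_{m=0}^{L_1}v_m .$$
The integer $m$ has at most $2^m$ compositions. So $v_m$ is an integral of $m/(\eta n)$-tilts, with total variation at most $(4\eta/\rho)^m$. Take $\eta$ so small that $4e^{C_1}\eta/\rho\le1/2$.

Then $v$ is an integral of $\tau_1$-tilts with total variation at most $2$, and Lemma 3.4(a) gives (c). Under the hypotheses of (b), Lemma 3.4(b) gives $|\Delta_p^{-1}v_m(z)|\le2^{-m}$. Since $\Delta_p^{-1}v_0(z)=1$, this proves (b).

For (a), the recursion gives
$$v+\sum_{\ell=1}^LA_\ell v=G+\sum_{\substack{\ell\le L,\ m\le L_1\\ \ell+m>L_1}}A_\ell v_m .$$
Each $A_\ell v_m$ is an integral of $(\ell+m)/(\eta n)$-tilts with total variation at most $(4\eta/\rho)^{\ell+m}$. Since $(\ell+m)/(\eta n)\le2\eta$, Lemma 3.4(c) gives $|A_\ell v_m(x)|\le2^{-\ell-m}$ for typical $x$. So the last sum has modulus at most $n^22^{-L_1}$ at $x$. Applying Lemma 3.6 to the tilts that make up $v$ proves (a). $\square$

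*Proof of Theorem 1.2.* Call a pair $(p,z)$ *good* if $p\in J$ and $\operatorname{dev}_p(z)\le\eta n$, and *bad* otherwise. For $p\in[0,1]$ and $|z|\le n$, put
$$\varphi_p(z)=\omega(p)\,\Delta_p^{-1}v(z)+\big(Q+4(n+1)\big)\,\mathbf 1[(p,z)\text{ is bad}],$$
where the first term is zero for $p\notin J$. By Lemma 3.7, $\varphi_p$ is nonnegative, and is at least $4(n+1)$ on bad pairs. Therefore
$$w=\lambda\int_0^1p^k\,\Gamma_p\varphi_p\,dp$$
is nonnegative on $\Sigma^{n-k}$. Write
$$\pi(x)=\int_0^1\Pr\nolimits_p[K=k\text{ and }(p,Z)\text{ is bad}]\,dp .$$
By (3) and the identity $U_p^{-1}=\Gamma_p\Delta_p^{-1}$,
$$\mathsf Bw(x)=\lambda\int_0^1\mathbb E_p[\mathbf 1_{K=k}\,\varphi_p(Z)]\,dp=\mathsf BPv(x)+\lambda\big(Q+4(n+1)\big)\pi(x).\tag{11}$$

We first bound $\mathsf Bw$ from below. If $x$ is typical, then $\mathsf Bw(x)\ge1-e^{-cn}$ by Lemma 3.7(a). If $x$ is not typical, Fact 2.2 shows that, for every $p$, the pair $(p,Z)$ is good with probability at most $2e^{-\eta^2n/8}$. Then (2) gives
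$$\mathsf Bw(x)\ge4(n+1)\lambda\,\pi(x)\ge4(n+1)\lambda\Big(\frac1{n(n+1)}-2e^{-\eta^2n/8}\Big)\ge1 .$$
Thus $w/(1-e^{-cn})$ is a fractional cover.

By (1), it remains to bound the mean of $\mathsf Bw(x)$ for uniform $x\in\Sigma^n$. In this case $Z$ is a uniform word of binomial length. Given its length, $\kappa_d(Z)$ is a sum of pairwise independent indicators of mean $1/q$. Hence $\mathbb E\operatorname{dev}_p(Z)=O(\sqrt n)$, and Fact 2.2 gives
$$\Pr[\operatorname{dev}_p(Z)>\eta n]\le2e^{-\eta^2n/32}.\tag{12}$$
For each atypical $x$, this event at $p=p_0$ has conditional probability at least $1/2$. So $x$ is atypical with probability at most $4e^{-\eta^2n/32}$.

Next let $p\in[0,1]\setminus J$. Counting words by runs gives $\sum_{y\in\Sigma^{n-k}}(1-p)^{r(y)}\le(q-(q-1)p)^{n-k}$. Also $V\le(k+1)\binom nk(q-1)^k$, because $k\le\lambda$. By Lemma 3.1 and Facts 2.1 and 2.2,
$$\Pr[K=k]=\frac{Vp^k}{q^n}\sum_{y\in\Sigma^{n-k}}(1-p)^{r(y)}\le(k+1)\Pr[\mathrm{Bin}(n,\lambda p/n)=k]\le2(k+1)e^{-\rho^2n/2}.$$
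Together with (12), this shows that both $\mathbb E_x\pi(x)$ and the probability that $x$ is atypical are at most $e^{-c_2n}$. Here $c_2>0$ does not depend on $\tau_1$.

For every $x$, (3) and Lemma 3.7(c) give $|\mathsf BPv(x)|\le\lambda Q$. So (11) yields
$$\mathbb E_x\,\mathsf Bw(x)\le1+e^{-cn}+O\big(n^2e^{(C_1\tau_1-c_2)n}\big).$$
Choose $\tau_1\le c_2/(2C_1)$. Then the cover $w/(1-e^{-cn})$ has total weight at most $(1+e^{-\Omega(n)})q^n/V$, by (1). $\square$

Finally, we prove the corollary by the usual alteration argument, as in [Lin26], keeping track of the constant.

*Proof of Corollary 1.3.* Only the lower bound remains. Put $\alpha=2\sqrt{\ln V/t}$, and assume that $\alpha<1$, since otherwise there is nothing to prove. Select each word of $\Sigma^n$ independently with probability $(1-\alpha)t/V$. Discard a selected word $x$ if some $y\in\mathrm{Sub}_k(x)$ has at least $t$ other selected supersequences. The remaining words form a $t$-list decodable $k$-deletion code.

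By Fact 2.1 and the Chernoff bound, a given $y$ causes a selected $x$ to be discarded with probability at most $e^{-\alpha^2t/2}=V^{-2}$. Since $|\mathrm{Sub}_k(x)|\le\binom nk\le V$, the expected size of the code is at least $(1-\alpha)(1-1/V)\,tq^n/V$. The bound follows because $1/V\le\sqrt{\ln V/t}$. $\square$
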